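# On Boundedness and Universality of Stochastic Galerkin Models of Generic Energy-Preserving Quadratic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic systems with an energy-preserving nonlinearity are commonly certified to be bounded by the trapping region test of Schlegel and Noack. Liao, Hemati and Seiler showed that a system can fail this test, even in its non-strict form, and still be bounded. We ask what such a failure does imply. The answer concerns stochastic Galerkin (polynomial chaos) models, which propagate a random initial condition on a finite-dimensional space of polynomials. We assume a nondegeneracy condition that holds for almost every nonlinearity in each dimension $n\ge4$. If all Galerkin models are bounded, then the non-strict Schlegel–Noack condition holds. For a bounded system that violates it, the optimal value of the test is the supremum of the exponential growth rates of the models. If the test matrix is indefinite for every shift, then the models are universal: up to a rescaling of time, they contain every energy-preserving quadratic system of every dimension. This occurs even for globally stable systems. The polynomial spaces are constructed for the given system, and they can include all polynomials up to any prescribed degree.

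## 1. Introduction

Reduced-order models of incompressible flows usually have a quadratic nonlinearity that conserves energy. Schlegel and Noack [13] showed that such a model is bounded if a shift of the origin makes the symmetric part of its linear term negative definite. Liao et al. [8] cast this test as a semidefinite program (SDP), which succeeds when its optimal value $a^*$ is negative. Ellipsoidal versions are developed in [1,6].

Schlegel and Noack also stated that the non-strict inequality is necessary for boundedness when the nonlinearity is effective. Liao, Hemati and Seiler [9] proved this for two states and disproved it for three. Thus $a^*>0$ does not imply that any trajectory grows. This raises the question of whether a positive $a^*$ is the growth rate of anything.

We answer it using the stochastic Galerkin method [5,16], a standard way to propagate uncertainty. The method couples several copies of the system through a symmetric tensor, much as in Kraichnan's random coupling model [7]. It is known that random *parameters* can make a Galerkin model linearly unstable, and that a negative definite symmetric part prevents this [11,15]. Here only the initial condition is random. Linear stability of the original equilibria is then preserved, and the instabilities that we find are nonlinear.

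The paper makes three contributions. Each assumes a nondegeneracy condition that is generic for $n\ge4$, and each allows an arbitrary polynomial trial space.

First, the conclusion of the Schlegel–Noack necessity theorem holds once boundedness is required of all Galerkin models. For a bounded system, a positive $a^*$ is exactly their worst-case growth rate. This resembles the theorem that scaled small-gain tests become necessary under time-varying uncertainty [14].

Second, we determine exactly when the Galerkin models of a system contain all energy-preserving quadratic systems. The closest earlier result, and the inspiration for this one, is Tao's embedding of homogeneous energy-preserving systems into the Euler equations on a suitably chosen manifold [17]. Here the host can be a globally stable system with four states, and forcing and linear terms are embedded as well. The proof is different from Tao's.

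Third, the energy method for global stability and the bounds on time averages obtained from quadratic functions are also sharp for Galerkin models, under the conditions of Theorem 3.

Section 2 gives the setting and states the results. Section 3 constructs invariant subspaces of Galerkin models, and Section 4 uses them to prove the theorems. Section 5 treats two examples, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1 Energy-Preserving Quadratic Dynamics

Consider the system
$$\dot x=f(x):=c+Lx+\phi(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $\phi_i(x)=x^\top Q^{(i)}x$, each $Q^{(i)}$ is symmetric, and $x^\top\phi(x)=0$ for all $x$. Let $B$ be the symmetric bilinear map with $B(x,x)=\phi(x)$. Polarization gives
$$x^\top B(y,z)+y^\top B(z,x)+z^\top B(x,y)=0. \tag{2}$$
For a vector $v$ and a symmetric matrix $C$, write
$$Q(v):=\sum_i v_iQ^{(i)},\qquad \Phi(C):=\big(\operatorname{tr}(Q^{(i)}C)\big)_{i=1}^n .$$
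A shift $m$ gives $f(m+u)=f(m)+A(m)u+\phi(u)$, where $A(m):=L+2B(m,\cdot)$. By (2), the symmetric part of $A(m)$ is $A_s(m)=L_s-Q(m)$, where $L_s:=\frac12(L+L^\top)$. Hence
$$(x-m)^\top f(x)=(x-m)^\top f(m)+(x-m)^\top A_s(m)(x-m). \tag{3}$$

### 2.2 Boundedness

As in [9], a system is *bounded* if there are a constant $\beta$ and a function $\tau$ such that every solution satisfies $|x(t)|\le\beta$ for $t\ge\tau(|x(0)|)$. Define
$$a^*:=\inf_m\lambda_{\max}(A_s(m)),\qquad a_*:=\sup_m\lambda_{\min}(A_s(m)). \tag{4}$$
The first number is the value of the SDP in [8].

We also use the space
$$\mathcal E:=\{(\theta x+v)^\top f(x):\ \theta\in\mathbb R,\ v\in\mathbb R^n\}.$$
Its elements are the derivatives of $\frac\theta2|x|^2+v^\top x$ along (1). They have degree at most two, and their quadratic parts have the matrices $\theta L_s+Q(v)$.

### 2.3 Stochastic Galerkin Models

Fix a random variable $\xi$, either uniform on $[-1,1]$ or standard Gaussian. Let $\mathcal P_p$ denote the polynomials in $\xi$ of degree at most $p$.

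**Definition 1 (Galerkin Model).** A *trial space* is a finite-dimensional space $H$ of polynomials in $\xi$ that contains the constants. Let $\Pi$ be the $L^2$-orthogonal projection onto $H$. The *Galerkin model* of (1) on $H$ is
$$\dot X=\Pi f(X),\qquad X\in H^n,\qquad \|X\|^2:=\mathbb E|X|^2. \tag{5}$$

The deterministic states of (5) evolve by (1). Since $X-m\in H^n$, we also have
$$\tfrac12\tfrac{d}{dt}\|X-m\|^2=\mathbb E\big[(X-m)^\top f(m)+(X-m)^\top A_s(m)(X-m)\big]. \tag{6}$$
Therefore $a^*<0$ implies that all Galerkin models are bounded. If $a^*\ge0$, then every solution of every model is $O(e^{at})$ for each $a>a^*$.

### 2.4 Nondegenerate Nonlinearities

**Definition 2 (Nondegeneracy).** The nonlinearity $\phi$ is *nondegenerate* if the following hold for all $P\in\mathbb R^{n\times n}$ and all $v\ne0$.

- **(N1)** If $x^\top P\phi(x)\equiv0$, then $P$ is a multiple of $I$.
- **(N2)** If $P\phi$ is a gradient field, then $P=0$.
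- **(N3)** If $Q(v)$ is semidefinite, then it has rank $n-1$.

Condition (N1) says that energy conservation is the only generalized lossless identity in the sense of [1]. Condition (N2) excludes gradient and canonical Hamiltonian structure, which Galerkin models would inherit (see [10] for the Hamiltonian case).

**Lemma 1.** *For every $n\ge4$, the nondegenerate nonlinearities form an open set of full measure in the space of energy-preserving quadratic maps.*

Appendix A contains the proof.

### 2.5 Problem Statement and Overview

We seek converses to the consequences of (6). The first theorem restores the necessary condition.

**Theorem 1.** *Let $\phi$ be nondegenerate and let $p\ge0$. Consider the trial spaces $H\supset\mathcal P_p$ of dimension $p+1+2n$.*

*(a) If all their Galerkin models are bounded, then $A_s(m)\preceq0$ for some $m$.*

*(b) Suppose that (1) is bounded and that no such $m$ exists. Then $a^*>0$, and for each $\lambda\in(0,a^*)$ one of these models has a solution $X(t)=W+e^{\lambda t}U$ with $U\neq0$.*

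In case (b), $a^*$ is thus the supremum of the growth rates of all Galerkin models. Adding $2n$ polynomials to a Legendre or Hermite basis of any order suffices to approach it.

Say that a Galerkin model *contains* a system on $\mathbb R^d$ if some affine isometry $\mathbb R^d\to H^n$ maps all solutions of that system to solutions of the model.

**Theorem 2.** *Let $\phi$ be nondegenerate and let $p\ge0$. The following are equivalent.*

*(i) $A_s(m)$ is indefinite for every $m$.*

*(ii) For every $d\ge1$ and every system $\dot y=g(y)$ of the form (1) on $\mathbb R^d$, there are $\varepsilon>0$ and a trial space $H\supset\mathcal P_p$ of dimension $p+1+n(d+1)$ whose Galerkin model contains $\dot y=\varepsilon g(y)$.*

The last theorem concerns two other uses of energy. If $c=0$ and $L_s\prec0$, then (6) makes the origin globally stable in every model. Also, for a quadratic polynomial $q$, the number
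$$\bar q:=\inf_{e\in\mathcal E}\ \sup_x\,\big(q(x)+e(x)\big)$$
is an upper bound for long-time averages of $q$ along bounded trajectories [3].

**Theorem 3.** *Let $\phi$ satisfy (N1) and (N2).*

*(a) If $c=0$, $L$ is Hurwitz and $L_s$ has a positive eigenvalue, then some Galerkin model has a nonzero equilibrium.*

*(b) If $\mathcal E$ contains no nonzero nonnegative polynomial, then $\bar q$ is the supremum of $\mathbb E\,q(X)$ over all equilibria $X$ of all Galerkin models.*

## 3. Invariant Subspaces of Galerkin Models

Every solution of (5) obeys an equation for its mean and an equation for its energy. This section shows that, under (N1) and (N2), these two equations suffice to construct an invariant affine subspace. We first choose third moments that satisfy all remaining Galerkin equations, and then find polynomials with those moments.

### 3.1 Choice of Third Moments

The first lemma says that (2) is the only identity of its kind.

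**Lemma 2.** *Assume (N1) and (N2). Suppose that*
$$x^\top P_1B(y,z)+y^\top P_2B(z,x)+z^\top P_3B(x,y)=0$$
*for all $x,y,z$. Then $P_1=P_2=P_3$, and this matrix is a multiple of $I$.*

*Proof.* Exchange $x$ and $y$ and subtract the two identities. This shows that the trilinear form $x^\top(P_1-P_2)B(y,z)$ is symmetric in $x,y$. It is also symmetric in $y,z$, so it is fully symmetric. Hence $(P_1-P_2)\phi$ is the gradient of $\frac13x^\top(P_1-P_2)\phi(x)$, and (N2) gives $P_1=P_2$. Similarly $P_2=P_3$. Now set $x=y=z$ and apply (N1). ∎

Below, the indices $\alpha,\beta,\gamma$ run over $0,\dots,d$ unless stated otherwise.

**Lemma 3.** *Assume (N1) and (N2). Let the matrices $R_{\alpha\beta\gamma}=R_{\beta\alpha\gamma}\in\mathbb R^{n\times n}$ satisfy*
$$\sum_{\alpha,\beta,\gamma}y_\alpha y_\beta y_\gamma\operatorname{tr}R_{\alpha\beta\gamma}=0\qquad\text{for all }(y_0,\dots,y_d). \tag{7}$$
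*Then there is a symmetric 3-tensor $T$ on $(\mathbb R^n)^{d+1}$ such that every random vector $(U_0,\dots,U_d)$ with third moments $T$ satisfies*
$$\mathbb E\big[B(U_\alpha,U_\beta)U_\gamma^\top\big]=R_{\alpha\beta\gamma}. \tag{8}$$

*Proof.* The left side of (8) is a linear function of $T$. Its values are arrays of matrices that are symmetric in $\alpha,\beta$. Pair two such arrays by $\sum\operatorname{tr}(P_{\alpha\beta\gamma}R_{\alpha\beta\gamma})$. This pairing is nondegenerate, so it suffices to show that any array $P$ annihilating the range also annihilates $R$.

Taking $T$ to be the tensor cube of a vector $(x_0,\dots,x_d)$ gives
$$\sum_{\alpha,\beta,\gamma}x_\gamma^\top P_{\alpha\beta\gamma}B(x_\alpha,x_\beta)\equiv0 .$$
Polarize this cubic form. Evaluate the result at three vectors whose only nonzero blocks are $x,y,z$, in positions $\alpha,\beta,\gamma$ respectively. This yields
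$$x^\top P_{\beta\gamma\alpha}B(y,z)+y^\top P_{\gamma\alpha\beta}B(z,x)+z^\top P_{\alpha\beta\gamma}B(x,y)=0 .$$
By Lemma 2, $P_{\alpha\beta\gamma}=s_{\alpha\beta\gamma}I$, where $s$ is invariant under cyclic permutations of its indices. It is also symmetric in $\alpha,\beta$, so it is fully symmetric. Condition (7) says that the symmetrization of $\operatorname{tr}R_{\alpha\beta\gamma}$ is zero. Therefore $\sum s_{\alpha\beta\gamma}\operatorname{tr}R_{\alpha\beta\gamma}=0$. ∎

Third moments can be prescribed freely, as the following lemma shows. It is proved in Appendix B.

**Lemma 4.** *Let $G\succ0$ be a $k\times k$ matrix, let $T$ be a symmetric 3-tensor on $\mathbb R^k$, and let $p\ge0$. There is a vector $\psi$ of $k$ polynomials in $\xi$ such that, for all $h\in\mathcal P_p$,*
$$\mathbb E[h\psi]=0,\qquad \mathbb E[h\psi\psi^\top]=\mathbb E[h]\,G,\qquad \mathbb E[\psi^{\otimes3}]=T. \tag{9}$$

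### 3.2 Construction of the Subspace

Let $g$ be a vector field of degree at most two on $\mathbb R^d$, and let $\mu\in\mathbb R^n$. Let $G=[C_{\alpha\beta}]$ be a symmetric matrix with $n\times n$ blocks. For $y\in\mathbb R^d$, set $y_0:=1$ and
$$C(y):=\sum_{\alpha,\beta}y_\alpha y_\beta C_{\alpha\beta}.$$
We allow $d=0$, in which case the next lemma produces an equilibrium.

**Lemma 5.** *Assume (N1) and (N2), and let $p\ge0$. Suppose that $G\succ0$ and that, for all $y\in\mathbb R^d$,*
$$f(\mu)+\Phi(C(y))=0,\qquad \tfrac12\,g(y)^\top\nabla\operatorname{tr}C(y)=\operatorname{tr}\big(A(\mu)C(y)\big). \tag{10}$$
*Then there are a trial space $H\supset\mathcal P_p$ of dimension $p+1+n(d+1)$ and vectors $U_\alpha\in H^n$, with $\mathbb EU_\alpha=0$ and $\mathbb E[U_\alpha U_\beta^\top]=C_{\alpha\beta}$, such that*
$$X=\mu+\sum_\alpha y_\alpha U_\alpha$$
*solves (5) whenever $\dot y=g(y)$.*

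*Proof.* Define $R_{\alpha\beta\gamma}=R_{\beta\alpha\gamma}$ by matching coefficients in
$$\sum_{\alpha,\beta}y_\alpha y_\beta R_{\alpha\beta\gamma}=\sum_{\alpha\ge1}g_\alpha(y)C_{\alpha\gamma}-A(\mu)\sum_\alpha y_\alpha C_{\alpha\gamma}. \tag{11}$$
Multiply by $y_\gamma$, sum over $\gamma$ and take the trace. The right side then vanishes by the second equation of (10). Thus (7) holds when $y_0=1$, and hence everywhere by homogeneity and continuity.

Take $T$ from Lemma 3, and then take $\psi=(U_0,\dots,U_d)$ from Lemma 4. Let $H$ be spanned by $\mathcal P_p$ and the entries of $\psi$. These entries are linearly independent and orthogonal to $\mathcal P_p$, so $H$ has the stated dimension.

The residual $\dot X-f(X)$ equals
$$\mathcal R=\sum_{\alpha\ge1}g_\alpha(y)U_\alpha-f(\mu)-A(\mu)\sum_\alpha y_\alpha U_\alpha-\sum_{\alpha,\beta}y_\alpha y_\beta B(U_\alpha,U_\beta).$$
For $h\in\mathcal P_p$, equations (9) and (10) give
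$$\mathbb E[h\mathcal R]=-\mathbb E[h]\big(f(\mu)+\Phi(C(y))\big)=0.$$
Equations (8) and (11) give $\mathbb E[\mathcal RU_\gamma^\top]=0$ for every $\gamma$. Hence $\Pi\mathcal R=0$, which is (5). ∎

## 4. Analysis of Boundedness and Universality

We now solve (10) by duality. We use the standard theorem of alternatives [2]: a subspace of symmetric matrices that contains no nonzero positive semidefinite matrix is orthogonal to some positive definite matrix.

### 4.1 Dual Certificates

**Lemma 6.** *Assume (N3). Then both extrema in (4) are attained. If $a_*<a^*$, then $Q(v)$ is indefinite for every $v\ne0$.*

*Proof.* Suppose first that all $Q(v)$ with $v\neq0$ are indefinite. By compactness of the unit sphere, $\lambda_{\max}(A_s(m))\to\infty$ and $\lambda_{\min}(A_s(m))\to-\infty$ as $|m|\to\infty$. Both extrema are therefore attained.

Otherwise $Q(v)\succeq0$ for some unit vector $v$. Since $v^\top Q(v)v=0$, we have $Q(v)v=0$. By (N3), $Q(v)$ is positive definite on $v^\perp$. Identity (2) gives
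$$v^\top Q(m)v=-2m^\top Q(v)v=0,\qquad m^\top Q(m)v=-\tfrac12m^\top Q(v)m .$$
Thus $m\mapsto Q(m)v$ maps $v^\perp$ injectively into itself, and hence onto itself.

Put $\ell=v^\top Lv$ and choose $m$ with $Q(m)v=L_sv-\ell v$. The matrix $A_s(m+tv)=A_s(m)-tQ(v)$ has the eigenvector $v$ with eigenvalue $\ell$. Its other eigenvalues tend to $\mp\infty$ as $t\to\pm\infty$. Moreover, $v^\top A_s(m')v=\ell$ for every $m'$. Hence $a_*=a^*=\ell$, and both are attained. ∎

**Lemma 7.** *Assume (N3). For each $\lambda\in(a_*,a^*)$ there is $\Gamma_\lambda\succ0$ such that*
$$\Phi(\Gamma_\lambda)=0,\qquad\operatorname{tr}\Gamma_\lambda=1,\qquad\operatorname{tr}(A(m)\Gamma_\lambda)=\lambda\quad\text{for all }m.$$

*Proof.* Suppose that $\theta(L_s-\lambda I)+Q(v)$ is nonzero and positive semidefinite. Lemma 6 excludes $\theta=0$. If $\theta>0$ then $a_*\ge\lambda$, and if $\theta<0$ then $a^*\le\lambda$. Both are false. Hence some positive definite matrix is orthogonal to $L_s-\lambda I$ and to all $Q^{(i)}$. Scale it to have trace one. ∎

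Call $(\mu,C_0)$ a *balanced pair* if
$$C_0\succ0,\qquad f(\mu)+\Phi(C_0)=0,\qquad\operatorname{tr}(A(\mu)C_0)=0.$$

**Lemma 8.** *If $\mathcal E$ contains no nonzero nonnegative polynomial, then a balanced pair exists.*

*Proof.* Identify each element of $\mathcal E$ with its matrix as a quadratic form in $(1,x)$. Some $M\succ0$ with $M_{00}=1$ is orthogonal to all these matrices. Any such $M$ is the second-moment matrix of $(1,x)$ for a random vector $x$ with mean $\mu$ and covariance $C_0\succ0$. Orthogonality gives $0=\mathbb Ef(x)=f(\mu)+\Phi(C_0)$. By (3), it also gives $0=\mathbb E[(x-\mu)^\top f(x)]=\operatorname{tr}(A(\mu)C_0)$. ∎

### 4.2 Proof of Theorem 1

Every Galerkin model contains (1), so (a) follows from (b). Assume the hypotheses of (b). Lemma 6 gives $a^*>0$.

No function $(x-m)^\top f(x)$ can be nonnegative outside a ball. Otherwise solutions starting far from $m$ would never move closer to $m$, contrary to boundedness. By (3), no $A_s(m)$ is positive definite, so $a_*\le0$.

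Next, no $(\theta x+v)^\top f(x)$ with $(\theta,v)\neq0$ is nonnegative. For $\theta>0$ this was just shown. For $\theta<0$ nonnegativity would give $A_s(-v/\theta)\preceq0$. For $\theta=0$ it would give $Q(v)\succeq0$, contrary to Lemma 6. Lemma 8 therefore supplies a balanced pair $(\mu,C_0)$.

Given $\lambda\in(0,a^*)$, take
$$d=1,\qquad g(y)=\lambda y,\qquad G=\operatorname{diag}(C_0,\Gamma_\lambda).$$
Then $C(y)=C_0+y^2\Gamma_\lambda$. The first equation of (10) holds, and both sides of the second equal $\lambda y^2$. Lemma 5 gives the solution $X(t)=\mu+U_0+e^{\lambda t}U_1$, with $\|U_1\|=1$. ∎

### 4.3 Proof of Theorem 2

Assume (ii) and apply it to $g(y)=\pm y$ on $\mathbb R$. Let $X=W_\pm+yU_\pm$ be the two embeddings. Comparing coefficients of $y^2$ in (6) gives $\mathbb E[U_\pm^\top A_s(m)U_\pm]=\pm\varepsilon_\pm$ for every $m$. This proves (i).

Assume (i). Lemma 6 shows that $a_*<0<a^*$ and that $\theta L_s+Q(v)$ is indefinite for all $(\theta,v)\ne0$. Lemma 8 supplies a balanced pair $(\mu,C_0)$.

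Write $\varepsilon g(y)=b+Fy+\chi(y)$, where $\chi$ is the quadratic part. Choose $\varepsilon$ so small that the eigenvalues $\lambda_1,\dots,\lambda_d$ of $\frac12(F+F^\top)$ lie in $(a_*,a^*)$. After an orthogonal change of the coordinates $y$,
$$y^\top\varepsilon g(y)=b^\top y+\sum_{\alpha\ge1}\lambda_\alpha y_\alpha^2. \tag{12}$$
Fix $\lambda\in(0,a^*)$ and put $\Delta=(\Gamma_\lambda-\Gamma_0)/\lambda$. Then $\Phi(\Delta)=0$, $\operatorname{tr}\Delta=0$ and $\operatorname{tr}(A(\mu)\Delta)=1$. For $\alpha\ge1$ define
$$C_{00}=C_0+\kappa\Gamma_0,\qquad C_{0\alpha}=C_{\alpha0}=\tfrac12b_\alpha\Delta,\qquad C_{\alpha\alpha}=\Gamma_{\lambda_\alpha},$$
and let all other blocks vanish. Taking a Schur complement shows that $G\succ0$ for large $\kappa$. We have
$$C(y)=C_0+\kappa\Gamma_0+(b^\top y)\Delta+\sum_{\alpha\ge1}y_\alpha^2\Gamma_{\lambda_\alpha}.$$
Thus $\Phi(C(y))=-f(\mu)$ and $\operatorname{tr}C(y)=\operatorname{tr}C_{00}+|y|^2$. Also, $\operatorname{tr}(A(\mu)C(y))$ equals the right side of (12). Hence (10) holds for $\varepsilon g$, and Lemma 5 gives the embedding. It is an isometry because $\mathbb E[U_\alpha^\top U_\beta]=\operatorname{tr}C_{\alpha\beta}=\delta_{\alpha\beta}$ for $\alpha,\beta\ge1$. ∎

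### 4.4 Proof of Theorem 3

By Lemma 5 with $d=0$, every balanced pair is the mean and covariance of an equilibrium of some Galerkin model.

(a) Suppose that $(\theta x+v)^\top f(x)$ is nonnegative. It vanishes at $x=0$, so its gradient $L^\top v$ at that point is zero. Hence $v=0$ and $\theta L_s\succeq0$. The matrix $L_s$ has negative trace and a positive eigenvalue, so $\theta=0$. Lemma 8 gives a balanced pair. The corresponding equilibrium is nonzero because its covariance is positive definite.

(b) An equilibrium satisfies $\mathbb E\,e(X)=0$ for all $e\in\mathcal E$, so $\mathbb E\,q(X)\le\bar q$. For the reverse inequality, identify polynomials with matrices as in Lemma 8. Consider the SDP that maximizes $\operatorname{tr}(qM)$ subject to $M\succeq0$, $M_{00}=1$ and $M\perp\mathcal E$. Its dual value is $\bar q$. It is strictly feasible, so there is no duality gap [2], and the positive definite feasible points are dense in the feasible set. Each of these gives a balanced pair, and hence an equilibrium with $\mathbb E\,q(X)=\operatorname{tr}(qM)$. ∎

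## 5. Two Examples

### 5.1 Globally Stable Systems with Universal Galerkin Models

Identify $\mathbb R^4$ with $\mathbb C^2$ and consider
$$\dot w=(\rho+i)w-\sigma z-\bar wz,\qquad \dot z=\sigma w-4z+w^2, \tag{13}$$
where $0\le\rho\le1$ and $\sigma\in\mathbb R$. The nonlinearity is the classical two-to-one resonant interaction, and it preserves energy.

**Lemma 9.** *Let $\sigma=1$ and let $\rho>0$ be sufficiently small. For every system (1) with $c=0$ that is sufficiently close to (13), the origin is globally asymptotically stable and $A_s(m)$ is indefinite for all $m$.*

*Proof.* Let $V=(|w|^2+|z|^2)^2-6\operatorname{Re}(\bar zw^2)$. Along any system (1), $\dot V$ has degree at most four, with coefficients that depend continuously on the system. For (13), its quartic part is
$$4(|w|^2+|z|^2)(\rho|w|^2-4|z|^2)-6|w|^4+12|w|^2|z|^2\le-2|w|^4-16|z|^4 .$$
Thus (13) and all nearby systems share a compact absorbing sublevel set $K$ of $V$.

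Take $\sigma=1$ and $\rho=0$. Then $\frac{d}{dt}(|w|^2+|z|^2)=-8|z|^2$. A solution with $z\equiv0$ has $\dot w=iw$ and $w+w^2\equiv0$, so it is zero. LaSalle's principle gives global asymptotic stability. The same argument for the linearization shows that $L$ is Hurwitz. Nearby systems with $c=0$ therefore have an asymptotically stable origin, with a common open ball in their regions of attraction. The unperturbed flow maps $K$ into this ball at some fixed time, and so do nearby flows. All these systems are globally asymptotically stable.

Now fix a small $\rho>0$. The matrix $\operatorname{diag}(4,4,\rho,\rho)\succ0$ is orthogonal to $L_s=\operatorname{diag}(\rho,\rho,-4,-4)$ and to all four $Q^{(i)}$. These five matrices are linearly independent, so every nontrivial combination of them is indefinite. By compactness, this persists under small perturbations. ∎

Lemmas 1 and 9 give a nonempty open set of four-state systems with $c=0$ that are globally stable and satisfy Theorem 2(ii). Each has a Galerkin model with exponentially growing solutions, and another that contains the Lorenz attractor.

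The family (13) also shows that a standard trial space can be unbounded. For $\sigma=0$ and $\rho=1$, the function $V$ shows that (13) is bounded. Project onto all polynomials of total degree at most $p\ge1$ in two independent standard Gaussians, and put $\zeta=\xi_1+i\xi_2$. By rotation invariance, $\zeta^{2p}$ is orthogonal to this space. Hence $(w,z)=(e^{(1+i)t}\zeta^p,0)$ is an unbounded solution at every order $p$.

### 5.2 The Three-dimensional Counterexample

Nondegeneracy cannot be replaced in Theorem 1 by effectiveness of the nonlinearity. The counterexample of [9] has $c=0$ and
$$L=\begin{bmatrix}-2&1&0\\-1&0.5&3\\0&-3&-3\end{bmatrix},\qquad\phi(x)=\begin{bmatrix}x_2x_3\\-x_1x_3\\0\end{bmatrix}.$$
It is shown there that $\phi$ is effective and that no $A_s(m)$ is negative semidefinite. The stability proof uses the positive definite matrices
$$M_v=\begin{bmatrix}136&0&0&6\\0&100&25&0\\0&25&70&0\\6&0&0&1\end{bmatrix},\qquad M_d=\begin{bmatrix}544&-36&25&73\\-36&50&-27.5&-6\\25&-27.5&270&0\\73&-6&0&12\end{bmatrix}.$$
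Since $\phi_3=0$, this nonlinearity is degenerate. That allows the proof in [9] to survive projection.

**Lemma 10.** *The origin is globally asymptotically stable in every Galerkin model of this system.*

*Proof.* Put $X_4:=\Pi(X_3^2)$, so that $\dot X_4=-6X_4-6\Pi(X_2X_3)$. Let $Z=(X_1,\dots,X_4)$, $\tilde L=\operatorname{diag}(L,-6)$ and $V=\mathbb E[Z^\top M_vZ]$. All entries of $Z$ lie in $H$, so the projections drop out of $\dot V$. The terms in $X_1X_2X_3$ and $X_2X_3X_4$ cancel, leaving
$$\dot V=2\,\mathbb E[Z^\top M_v\tilde LZ]-50\,\mathbb E[X_1X_3^2].$$
Since $\mathbb E[X_1X_3^2]=\mathbb E[X_1X_4]$, the right side equals $-\mathbb E[Z^\top M_dZ]$. Hence $V$ decays exponentially. Finally, $V$ is continuous in $X$, vanishes at zero, and satisfies $V\ge\lambda_{\min}(M_v)\|X\|^2$. ∎

## 6. Conclusion

For nondegenerate nonlinearities, the trapping region SDP decides boundedness of the family of all Galerkin models, except in the borderline case $a^*=0$. A negative value makes every model bounded, and a positive value produces an unbounded one. If $a_*<0<a^*$, the models reproduce all energy-preserving quadratic dynamics up to a time scale.

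Our trial spaces depend on the system. We have not shown that the unbounded solutions persist when the space is perturbed, and for standard total-degree spaces we have only the example in Section 5.1. Both questions remain open, as does the extension to nonlinearities with a second quadratic invariant, such as enstrophy.

## Appendix A. Proof of Lemma 1

Conditions (N1) and (N2) each state that a linear map of $P$ is injective, with $P$ restricted to traceless matrices in (N1). These maps depend linearly on $\phi$. Each condition therefore fails on an algebraic set, and one example shows that this set has measure zero.

Write $x=(u,z)\in\mathbb R^3\times\mathbb R^{n-3}$. Put $\phi_0(u)=(u_2u_3,\,u_3u_1,\,-2u_1u_2)^\top$ and $b_j=(1,1,j)^\top$. The map
$$\phi(u,z)=\Big(\phi_0(u)+\sum_jz_j^2b_j,\ \ \big(-z_j\,b_j^\top u\big)_{j=1}^{n-3}\Big)$$
preserves energy. We use two facts.

1. If $s^\top\phi_0(u)\equiv(r^\top u)(b_j^\top u)$, then $r=s=0$. Indeed, the left side contains no $u_i^2$, which forces $r=0$ and then $s=0$.
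2. A diagonal matrix with eigenvector $b_j$ is a multiple of $I$.

Partition $P$ into an upper left $3\times3$ block $P_0$, upper right columns $r_j$, lower left rows $s_j^\top$, and lower right entries $w_{jl}$.

*Condition (N1).* The terms of degree zero, one and two in $z$ of $x^\top P\phi(x)\equiv0$ give
$$u^\top P_0\phi_0(u)\equiv0,\qquad s_j^\top\phi_0(u)\equiv(r_j^\top u)(b_j^\top u),$$
$$P_0b_j=w_{jj}b_j,\qquad w_{jl}b_l+w_{lj}b_j=0\quad(j\ne l).$$
In the first identity, the off-diagonal entries of $P_0$ multiply distinct monomials $u_i^2u_k$. So $P_0$ is diagonal. The two facts and the pairwise independence of the $b_j$ now show that $P$ is a multiple of $I$.

*Condition (N2).* Suppose that $P\phi$ is a gradient. Setting $z=0$ shows that $P_0\phi_0$ is the gradient of a cubic form. No partial derivative of this form contains a square, so the form is $\kappa u_1u_2u_3$. Hence $P_0=\kappa\operatorname{diag}(1,1,-\frac12)$. Equality of the mixed partial derivatives in $u$ and $z_j$ reads
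$$2z_jP_0b_j-(b_j^\top u)r_j=\nabla(s_j^\top\phi_0)(u)-\sum_lw_{jl}z_lb_l .$$
Set $z=0$ and multiply by $u^\top$. Fact 1 gives $r_j=s_j=0$. The remaining terms give $w_{jl}=0$ for $l\ne j$, and $2P_0b_j=-w_{jj}b_j$. Fact 2 gives $\kappa=0$, so $P=0$.

*Condition (N3).* This fails exactly when some unit vector $v$ has $Q(v)\succeq0$ with rank at most $n-2$. The set of such $\phi$ is closed and semialgebraic.

For fixed $v$, the linear map $\phi\mapsto Q(v)$ is onto the space of symmetric matrices $M$ with $v^\top Mv=0$. A preimage of $M$ is
$$\phi(x)=(x^\top Mx)v-(v^\top x)(M-vv^\top M+Mvv^\top)x .$$
Failure at $v$ requires that $Mv=0$ and that $M$ be singular on $v^\perp$. These conditions have codimension $(n-1)+1=n$. Since $v$ ranges over a sphere of dimension $n-1$, the set where (N3) fails has codimension at least one. ∎

## Appendix B. Proof of Lemma 4

*Step 1: a discrete law.* Write $T=\sum_lw_l^{\otimes3}$, which is possible because cubes span the symmetric 3-tensors. For small $\delta>0$, place mass $\delta^3/6$ at each $2w_l/\delta$ and mass $\delta^3/3$ at each $-w_l/\delta$. These masses contribute $0$, $\delta\sum_lw_lw_l^\top$ and $T$ to the first three moments.

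Spread the remaining mass evenly over an invertible linear image of the grid $\{-1,0,1\}^k$, chosen so that the total second moment is $G$. The grid contributes nothing to odd moments. We obtain a law with atoms $s_j$, weights $\nu_j>0$, and moments $0$, $G$, $T$.

*Step 2: a simple function.* Lyapunov's theorem states that the range of a finite nonatomic $\mathbb R^{p+1}$-valued measure is convex [12]. Apply it repeatedly, as in [4], to $S\mapsto(\mathbb E[\xi^i1_S(\xi)])_{i=0}^p$. This gives a partition $\{S_j\}$ with $\mathbb E[h1_{S_j}]=\nu_j\mathbb E[h]$ for all $h\in\mathcal P_p$. The function $\psi^0=\sum_js_j1_{S_j}$ satisfies (9).

*Step 3: polynomials.* Let $\mathcal M:(L^3)^k\to\mathbb R^D$ list, without repetition, the numbers
$$\mathbb E[\xi^i\psi_a],\qquad\mathbb E[\xi^i\psi_a\psi_b],\qquad\mathbb E[\psi_a\psi_b\psi_c]\qquad(0\le i\le p).$$
This map is smooth by Hölder's inequality. We claim that its derivative at $\psi^0$ is onto.

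If not, there is a nonzero polynomial $\pi(\xi,s)$, of degree at most three in $s$, with $\pi(\xi,0)=0$ and $\nabla_s\pi(\xi,\psi^0(\xi))=0$ almost surely. Each $S_j$ has positive probability, so $\nabla_s\pi(\xi,s_j)=0$ for all $\xi$ and all $j$. A polynomial of degree at most two that vanishes on the grid of Step 1 is zero. Thus $\nabla_s\pi\equiv0$ and $\pi=0$, a contradiction.

Polynomials are dense in $L^3$ for both laws of $\xi$. We can therefore choose polynomial vectors $\eta_1,\dots,\eta_D$ such that $t\mapsto\mathcal M(\psi^0+\sum_lt_l\eta_l)$ has an invertible derivative at $t=0$. By the implicit function theorem, every $\psi'$ close to $\psi^0$ admits a $t$ with $\mathcal M(\psi'+\sum_lt_l\eta_l)=\mathcal M(\psi^0)$. Choose $\psi'$ polynomial and set $\psi=\psi'+\sum_lt_l\eta_l$. ∎
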